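# On the Price of Uncoordinated Deadlock Detection Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ling, Chen and Chiang showed that randomly spaced deadlock detections are never cheaper than evenly spaced ones. In their model every detection finds every deadlock. This paper asks what coordination is worth when a deadlock can be found only by certain processes, such as those on its cycle, and when uncoordinated processes may tune their schedules freely. We assume Poisson deadlock formation, a fixed set of possible detectors for each deadlock, a common cost per detection, and nondecreasing resolution costs. Schedules are stationary and independent of deadlock formation.

We determine the worst-case ratio between the best independent schedules and the best coordinated schedule. For $n$ processes it is exactly the harmonic number $H_n$. For resolution costs of degree at most $p$ it is exactly $\Gamma(p+2)^{1/(p+1)}$. For deadlocks with at most $k$ possible detectors it is $(1-o(1))k$ as $k\to\infty$. In each case the other two parameters are unrestricted. With all three restricted, the ratio is $\Theta(\min\{k,p,H_n\})$. All the upper bounds are achieved by unsynchronized periodic timers.

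**Keywords/Index Terms:** Deadlock detection scheduling, Deadlock persistence time, Uncoordinated scheduling

## 1 Introduction

A system that handles deadlocks by detection and resolution must decide when to look for them. Every detection costs messages, and every undetected deadlock becomes more expensive to resolve. Ling, Chen and Chiang [7] formalized this tradeoff. They also proved that detections at independent, identically distributed intervals cost at least as much as periodic detections of the same frequency. They interpreted this as a penalty for fully distributed scheduling.

How large is that penalty if the uncoordinated processes do as well as they can? When every detection finds every deadlock, it disappears, since one process can run a periodic timer while the others stay idle. A distributed detection, however, typically explores only the part of the wait-for graph that is reachable from its initiator [2, 6]. Many processes must then initiate detections, and a process may belong to many potential cycles that call for different frequencies. A coordinator can interleave the initiations along all these cycles at once. Processes without a common clock cannot, although they can compensate by redistributing their frequencies.

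This paper determines how far that compensation can go. We extend the cost model of [7] by giving each deadlock a fixed set of processes that can detect it. As in [7], deadlocks form by Poisson processes, all detections cost the same, and the schedule does not react to deadlocks. We compare the best stationary schedule with the best one whose processes act independently, and call the worst-case ratio the *price of uncoordinated scheduling*.

Three parameters govern this price.

- If only the number $n$ of processes is restricted, the price is exactly $H_n=1+\frac12+\dots+\frac1n$.
- If only the degree $p$ of the resolution cost is restricted, the price is exactly $\gamma_p=\Gamma(p+2)^{1/(p+1)}$. For the quadratic cost of [7], with a concave deadlock size function of finite positive initial slope, it is $6^{1/3}\approx1.817$.
- If only the number $k$ of possible detectors of a deadlock is restricted, the price is at most $k$, and it is asymptotic to $k$.

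When all three are restricted, the smallest of these bounds is correct up to an absolute constant factor.

Section 2 reviews earlier work and the tools that we borrow. Section 3 defines the model. Section 4 states and proves the results, and Section 5 discusses their limits.

## 2 Background

Let $C_D$ be the cost of a detection, $\lambda$ the rate of deadlock formation, and $C_R(t)$ the cost of resolving a deadlock that has persisted for time $t$. Ling, Chen and Chiang [7] showed that detection with period $T$ has long-run mean average cost

$$
C(T)=\frac{C_D}{T}+\frac{\lambda}{T}\int_0^T C_R(t)\,dt. \tag{1}
$$

Their main example has $C_D=2n^2$ and $C_R(t)=c\,n\,n_D(t)^2$, where $n_D(t)$ is the deadlock size. Their comparison of random and periodic detection is an inequality, with no bound on the ratio of the two costs.

The closest quantitative work concerns silent failures in networks. Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur [3] schedule tests, each of which covers a subset of the network elements. This is the covering structure that we use. For mean detection time at a fixed probing rate, they prove that the best *memoryless* schedule is within a factor 2 of the optimum. Once the probing rate is charged and optimized, that factor corresponds to $\gamma_1=\sqrt2$. Our upper bound $\gamma_p$ extends their argument.

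Their example showing that 2 is tight has one test per element. In our model, independent periodic timers are optimal on such an instance. The example therefore measures the cost of having no memory, and leaves the cost of independence open. They also bound the gaps between deterministic and memoryless schedules for worst-case objectives. Mahmoody, Kornaropoulos and Upfal [8] give constant-factor guarantees for related probing problems. Table 1 summarizes the comparison.

| Work | Schedules compared with the optimum | Cost of delay | Result |
|---|---|---|---|
| [7] | renewal, one deadlock type | increasing | no better than periodic |
| [3] | memoryless | linear | tight factor 2 at a fixed rate |
| This paper | all independent stationary schedules | nondecreasing | tight factors $H_n$, $\gamma_p$, $(1-o(1))k$ |

*Table 1: Comparisons of Restricted and Optimal Schedules*

To our knowledge, the bound $H_n$ and the lower bounds against all independent schedules are new. The proofs use Pólya's urn, the mass transport argument, the backward martingale familiar from the ballot theorem, and basic facts on stationary point processes [9]. Our dyadic constructions use tree schedules, which are standard in periodic scheduling [1, 3].

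We also need Kahn's fractional form of the Frankl–Rödl–Pippenger theorem ([4]; see also [5]).

**Kahn's Theorem.** *For every integer $J$ and every $\varepsilon>0$ there is an $\alpha>0$ with the following property. Suppose that a finite hypergraph has edges of size at most $J$, with weights $f(e)\ge0$. Suppose that the edges containing any one vertex have total weight at least 1, and that the edges containing any two distinct vertices have total weight at most $\alpha$. Then the vertices can be covered by at most $(1+\varepsilon)\sum_e f(e)$ edges.* ▲

## 3 Deadlock Types and Deadlock Persistence Time

We choose the unit of cost so that $C_D=1$, and write $z_+=\max(z,0)$.

**Definition 1.** A *system* consists of finitely many processes and a family $\mathcal F$ of nonempty sets of processes, called *types*. Deadlocks of type $S$ form by a Poisson process of rate $\lambda_S>0$. Such a deadlock is resolved by the next detection that a member of $S$ initiates. If it has then persisted for time $t$, it costs $C_S(t)$, where $C_S:[0,\infty)\to[0,\infty)$ is nondecreasing. A deadlock that is never detected is charged $C_S(\infty)=\lim_{t\to\infty}C_S(t)$.

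One may think of $S$ as a potential wait-for cycle. The model of [7] has a single type, which contains all the processes.

For real $p\ge1$, a cost function has *degree at most $p$* if $C_S(at)\le a^pC_S(t)$ for all $a\ge1$ and $t\ge0$. Examples include polynomials of degree at most $p$ with nonnegative coefficients, and their truncations at a constant.

**Definition 2.** A *tick* is an initiation of detection. A *schedule* assigns to each process $i$ a random set of ticks in $\mathbb R$ with finite rate $r_i$, such that the joint law of these sets is invariant under time shifts. The schedule is *uncoordinated* if the sets are independent. We write $\rho=\sum_i r_i$ and $r_S=\sum_{i\in S}r_i$.

Uncoordinated processes may know the whole system and follow different rules. What they lack is a common time origin and any communication about timing. A deterministic periodic schedule is treated as a coordinated schedule by giving all its ticks one uniformly random shift.

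Let $W_S$ be the time from 0 to the next tick of a member of $S$. The schedule is independent of deadlock formation, so $W_S$ has the law of the persistence time of a deadlock of type $S$. The long-run mean average cost is therefore

$$
C=\rho+\sum_{S\in\mathcal F}\lambda_S\,E\,C_S(W_S). \tag{2}
$$

For one type and evenly spaced ticks, Eq. (2) reduces to Eq. (1).

**Definition 3.** Let $C_{\rm co}$ be the infimum of (2) over all schedules, and $C_{\rm un}$ the infimum over uncoordinated schedules. The *price* $\Phi(k,p,n)$ is the least constant such that $C_{\rm un}\le\Phi(k,p,n)\,C_{\rm co}$ in every system with at most $n$ processes, types of size at most $k$, and costs of degree at most $p$. An argument $\infty$ means that the corresponding restriction is dropped.

The price is at least 1 and is nondecreasing in each argument.

## 4 Mathematical Formulation

We first identify the best uncoordinated schedules. We then treat $n$, $p$ and $k$ separately, and finally together.

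A *timer* of rate $r>0$ ticks with period $1/r$ and a uniformly random phase. A timer of rate 0 never ticks. Different timers have independent phases.

**Lemma 1.** *Every schedule satisfies $\Pr(W_S>t)\ge(1-r_St)_+$. Every uncoordinated schedule satisfies*

$$
\Pr(W_S>t)\ge\prod_{i\in S}(1-r_it)_+, \tag{3}
$$

*with equality for timers. Hence $C_{\rm un}$ is the infimum of the cost over timers.* ▲

*Proof:* The probability of a tick in $(0,t]$ is at most the expected number of ticks there. Applying this to $S$ gives the first inequality. Applying it to each process and multiplying gives (3). A timer of rate $r$ misses $(0,t]$ with probability exactly $(1-rt)_+$. The last claim follows because each $C_S$ is nondecreasing. ■

The next theorem replaces any schedule by timers, without using the formation rates or the cost functions.

**Theorem 1.** *For every schedule on $n$ processes with total rate $\rho$, there is a random rate vector $(R_1,\dots,R_n)$ such that $E\sum_iR_i\le H_n\rho$ and*

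$$
E\prod_{i\in S}(1-R_it)_+\le\Pr(W_S>t) \tag{4}
$$

*for every nonempty set $S$ of processes and every $t\ge0$.* ▲

*Proof:* Sample the schedule, and give rate 0 to every process that never ticks. Almost surely, a stationary point set avoids 0 and is either empty or unbounded in both directions. If there are any ticks, list them as

$$
\dots\le t_{-1}\le t_0<0<t_1\le t_2\le\dots,
$$

breaking ties by process number.

A *window of order $j$* is a pair of indices $(a,b)$ with $a\le0<b$ and $b-a=j$. There are $j$ such windows. We grow a random window from $(0,1)$ by Pólya's rule. From a window $(a,b)$ of order $j$:

- with probability $(1-a)/(j+1)$, *pass* tick $a$ and move to $(a-1,b)$;
- with probability $b/(j+1)$, *pass* tick $b$ and move to $(a,b+1)$.

The window of order $j$ is uniformly distributed. Indeed, by induction a window $(a,b)$ of order $j+1$ is reached with probability

$$
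\frac1j\cdot\frac{(-a)+(b-1)}{j+1}=\frac1{j+1}.
$$

In particular, every tick is eventually passed, almost surely.

Let $L_j=t_b-t_a$ be the length of the window of order $j$. It is positive and nondecreasing in $j$. Suppose that a tick of process $i$ is first passed on the move from order $j(i)$ to order $j(i)+1$. Set $R_i=1/L_{j(i)}$. The indices $j(i)$ are distinct, so

$$
\sum_iR_i\le\sum_{j=1}^n\frac1{L_j}. \tag{5}
$$

By uniformity of the window,

$$
E\frac1{L_j}=\frac1j\,E\sum_{m:\ t_m<0<t_{m+j}}\frac1{t_{m+j}-t_m}, \tag{6}
$$

where $1/L_j$ is read as 0 if there are no ticks.

To bound (6), let each tick $m$ spread one unit of mass uniformly over $(t_m,t_{m+j})$, sending nothing if this interval is empty. The sum in (6) is the resulting density at 0. By stationarity, its mean equals the mean mass received by $[0,1)$. For integers $h,h'$, the mean mass sent from $[h,h+1)$ to $[h',h'+1)$ depends only on $h'-h$. Thus the mean mass received by $[0,1)$ equals the mean mass sent from it, which is at most $\rho$. This gives $E(1/L_j)\le\rho/j$, and (5) yields $E\sum_iR_i\le H_n\rho$.

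Now fix $S$. Let $G_S$ be the length of the gap containing 0 between consecutive ticks of $S$, with $G_S=\infty$ if $S$ never ticks. Just before a tick of $S$ is first passed, the window lies within the closure of this gap. Hence $\max_{i\in S}R_i\ge1/G_S$. Given a finite value of $G_S$, stationarity places the origin uniformly in the gap [9, Chapter 8]. Therefore

$$
E\prod_{i\in S}(1-R_it)_+\le E(1-t/G_S)_+=\Pr(W_S>t).\qquad\blacksquare
$$

The vector $R$ is drawn once, when the system is configured. Since (4) holds for every set, it also applies to the surviving members of a type after any fixed set of processes has crashed.

For lower bounds it is convenient to work with deadlines. A *pattern* consists of a deterministic periodic schedule of total rate $\rho>0$ and a nonempty family $\mathcal F$ of sets of processes, each of which has some tick. The *deadline* $d_S$ is the longest gap between the ticks of $S$. A rate vector $r$ *meets the deadlines* if $\max_{i\in S}r_i\ge1/d_S$ for every $S\in\mathcal F$. The pattern is *$K$-hard* if every such vector has total rate at least $K\rho$.

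**Lemma 2.** *Suppose that there is a $K$-hard pattern on $n$ processes whose sets have size at most $k$. If $\theta>1$, $p\ge1$ and*

$$
\theta^p\ge\frac{K|\mathcal F|}{(\theta-1)(1-1/\theta)^k}, \tag{7}
$$

*then $\Phi(k,p,n)\ge K/\theta^3$. Consequently $\Phi(k,\infty,n)\ge K$.* ▲

*Proof:* Take $C_S(t)=t^p$ and $\lambda_S=(\theta-1)\rho/(|\mathcal F|d_S^p)$. Under the pattern's schedule $W_S\le d_S$, so $C_{\rm co}\le\theta\rho$.

Consider timers whose rate vector $r$ has total less than $K\rho/\theta^2$. The vector $\theta^2r$ misses some deadline $d_S$, so $r_i<1/(\theta^2d_S)$ for all $i\in S$. By Lemma 1,

$$
\Pr(W_S>\theta d_S)\ge(1-1/\theta)^k.
$$

By (7), this type alone costs at least $K\rho$. Thus all timers cost at least $K\rho/\theta^2$, which proves the first claim. For the second, take $\theta$ arbitrarily close to 1 and $p$ correspondingly large. ■

**Theorem 2.** *For every $n\ge1$, $\Phi(\infty,\infty,n)=H_n$.* ▲

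*Proof:* By (4), the timers of Theorem 1 have expected resolution cost at most that of the original schedule. Their expected detection cost is at most $H_n\rho$. Some value of $R$ therefore costs at most $H_n$ times as much as the original schedule.

For the lower bound, let process $i$ tick at the times $i+n\mathbb Z$, so that $\rho=1$. Let $\mathcal F$ contain all nonempty sets. Suppose that $r$ meets the deadlines, and let $1\le j\le n$. If fewer than $j$ processes had rate at least $1/j$, the remaining processes would form a nonempty set with $d_S\le j$, and its deadline would be missed. So the $j$th largest rate is at least $1/j$. The pattern is $H_n$-hard, and Lemma 2 applies. ■

This lower bound uses steep cost functions. We next bound the degree.

**Theorem 3.** *For every $p\ge1$, $\Phi(\infty,p,\infty)=\gamma_p$. Moreover, fix any nondecreasing cost function $C_R$ such that $C_R(t)/t^p$ has a finite positive limit as $t\downarrow0$. Over the systems in which every type has cost $C_R$, the supremum of $C_{\rm un}/C_{\rm co}$ is at least $\gamma_p$.* ▲

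*Proof:* For the upper bound, replace a schedule with rates $r_i$ by timers with rates $\gamma_pr_i$. A type with $r_S=0$ keeps its cost, and $\gamma_p\ge1$. For $r_S>0$, put $f(y)=C_S(y/r_S)$. By Lemma 1, the old value of $E\,C_S(W_S)$ is at least $\int_0^1f(y)\,dy$. The new value is at most $\gamma_p\int_0^\infty e^{-\gamma_py}f(y)\,dy$.

The degree condition gives $f(y)\ge f(1)y^p$ for $y\le1$, and the reverse inequality for $y\ge1$. Hence

$$
\int_0^\infty\bigl(e^{-\gamma_py}-\mathbf 1_{\{y\le1\}}\bigr)f(y)\,dy
\le f(1)\left(\frac{\Gamma(p+1)}{\gamma_p^{\,p+1}}-\frac1{p+1}\right)=0.
$$

Every term of (2) thus grows by a factor of at most $\gamma_p$.

For the lower bound, we may assume that $C_R(t)/t^p\to1$, by rescaling the formation rates. Let the processes be the residues modulo $2^M$. For $0\le a<M$, make each residue class modulo $2^a$ a type, with rate $\lambda2^{-a(p+1)}/M$. Choose $a$ uniformly, and then choose a class $S$ modulo $2^a$ uniformly. Eq. (2) becomes

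$$
C=\rho+\lambda\,E\bigl[2^{-ap}C_R(W_S)\bigr].
$$

Under round robin at total rate $\rho$, the time $W_S$ is uniform on $(0,2^a/\rho)$. For fixed $M$ and $\rho\to\infty$, round robin therefore costs

$$
\rho+(1+o(1))\frac{\lambda\rho^{-p}}{p+1}. \tag{8}
$$

Now take any timers of total rate $\rho>0$. Put $Y=\rho W_S/2^a$. For $y>0$, put $c_i=yr_i/\rho$ and $z_i=2^ac_i$. Since $0\le e^{-z}-(1-z)_+\le\min(z^2,1)$ for $z\ge0$, Lemma 1 gives

$$
\Pr(Y>y)\ge E\exp\Bigl(-\sum_{i\in S}z_i\Bigr)-E\sum_{i\in S}\min(z_i^2,1).
$$

We have $E\sum_{i\in S}z_i=y$, so the first term is at least $e^{-y}$ by Jensen's inequality. Summing two geometric series bounds the second term:

$$
\frac1M\sum_{i:\,c_i>0}c_i\sum_{a<M}\min\Bigl(2^ac_i,\frac1{2^ac_i}\Bigr)\le\frac{4y}{M}.
$$

It follows that

$$
E\min(Y,M)^p\ge I_M:=\int_0^Mpy^{p-1}\Bigl(e^{-y}-\frac{4y}M\Bigr)_+dy.
$$

As $\rho\to\infty$, uniformly over the rate vectors, the timers therefore cost at least

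$$
\rho+(1-o(1))\lambda I_M\rho^{-p}. \tag{9}
$$

Fix $M$ and let $\lambda\to\infty$. By Lemma 1, timers with bounded $\rho$ cost $\Omega(\lambda)$, which is of larger order than the minima of (8) and (9). Only large $\rho$ is therefore relevant. The minimum over $\rho$ of $\rho+A\rho^{-p}$ is proportional to $A^{1/(p+1)}$. Comparing (8) and (9) gives

$$
\liminf_{\lambda\to\infty}\frac{C_{\rm un}}{C_{\rm co}}\ge\bigl((p+1)I_M\bigr)^{1/(p+1)}.
$$

Finally, $I_M\to\Gamma(p+1)$ by monotone convergence. Taking $C_R(t)=t^p$ also proves $\Phi(\infty,p,\infty)\ge\gamma_p$. ■

**Corollary 1.** *Fix a nondecreasing concave function $n_D$ with $n_D(0)=0$ and $0<n_D'(0)<\infty$. Let detections cost $2n^2$ and resolutions cost $c\,n\,n_D(t)^2$, where $c>0$. Over all $n$, all families of types and all formation rates, the supremum of $C_{\rm un}/C_{\rm co}$ is $6^{1/3}$.* ▲

*Proof:* Concavity gives $n_D(at)\le a\,n_D(t)$ for $a\ge1$, so $n_D^2$ has degree at most 2. Also $n_D(t)^2/t^2\to n_D'(0)^2$. After division by $2n^2$, the remaining constant factor can be absorbed into the formation rates. Theorem 3 now applies with $p=2$. ■

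We turn to the size $k$ of a type. Multiplying every rate by $k$ always suffices, and we will show that asymptotically nothing cheaper does. To that end, we must assemble evenly spread ticks from processes that an arbitrary rate vector leaves slow. The following lemma does this.

Suppose that every finite subset of the circle $\mathbb R/\mathbb Z$ is classified, measurably, as *slow* or *fast*, and that subsets of slow sets are slow. Let $\mu(y)$ be the probability that a Poisson set of intensity $y$ is fast. The function $\mu$ is nondecreasing.

**Lemma 3.** *For every $\eta\in(0,1)$ and every sufficiently large integer $k$, there are $\delta\in(0,1)$ and $x_0$, depending only on $\eta$ and $k$, with the following property. If $x\ge x_0$ and*

$$
I:=x\int_{\delta x}^{x}\frac{\mu(y)}{y^2}\,dy\le(1-\eta)k,
$$

*then some collection of at most $k$ slow sets has a nonempty union with no gap longer than $1/x$.* ▲

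*Proof:* We construct a random set with no long gap and divide it into small random pieces. We then merge pieces while their union stays slow, and subdivide the pieces that are left alone.

*Parameters.* Let $b\ge4$ be an integer, to be chosen in terms of $\eta$. Put

$$
\varepsilon=1/b,\qquad J=3^bb^2,\qquad x_0=J,\qquad \delta=\varepsilon3^{-b-k}/k.
$$

Take $k$ large in terms of $b$. All constants in the $O$-notation below are absolute. Choose $s$ uniformly from $[0,b]$, and put

$$
u=\frac{\varepsilon3^{-s}}k,\qquad m=\left\lceil\frac{1+\varepsilon}{Ju}\right\rceil.
$$

Then $m\le2\varepsilon k$, $(J+1)u\le\varepsilon$ and $(J+1)mu\le1+O(\varepsilon)$. Also $m\to\infty$ as $k\to\infty$, uniformly in $s$.

Write $\nu(v)=\mu(vx)$ and $g(v)=\nu(v)/v$, so that $I=\int_\delta^1g(v)\,dv/v$. We need three estimates:

$$
\nu(u)\le2\varepsilon,\qquad
E\,g(ju)\le\varepsilon k\quad(1\le j\le J),\qquad
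E\sum_{a=1}^kg(3^{-a}u)\le E\int_\delta^ug(v)\frac{dv}v. \tag{10}
$$

The first follows from $k\ge I\ge\int_u^{2u}\nu(v)v^{-2}\,dv\ge\nu(u)/(2u)$. The second holds because $\ln u$ is uniform on an interval of length $b\ln3$. For the third, condition on $\lfloor s\rfloor$, so that $u$ is log-uniform on some interval $[u_1/3,u_1]$. The conditional mean of the sum is

$$
\frac1{\ln3}\int_{3^{-k-1}u_1}^{u_1/3}g(v)\frac{dv}v.
$$

This range of integration lies within $[\delta,u]$, and $\ln3>1$.

*Step 1: A set with no long gap.* Choose an independent uniform point in each interval $[hJ/x,(h+1)J/x)$, for $h=0,1,\dots$. Call those in $[0,1)$ *junctions*. They cut the circle into arcs of length at most $3J/x$. In each arc, place a lattice of spacing $1/x$ with an independent uniform offset. The junctions and lattice points together leave no gap longer than $1/x$.

Give each point a *label*, consisting of a color in $\{0,\dots,J\}$ and a number in $\{1,\dots,m\}$. Junctions receive color 0 and independent uniform numbers. Independently for each arc, its lattice points receive one common uniform color from $\{1,\dots,J\}$, and uniformly random distinct numbers. This is possible because $m\ge3J+1$.

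An *atom* is the set of points with a given label. A *transversal* is a set of labels with distinct nonzero colors. It is called slow or fast according to the union of its atoms.

Fix $u$ and a transversal of size $j$, and condition on the junctions. The arcs contribute independently to the union of its atoms. Each arc contributes at most one point, with constant intensity $xj/(Jm)$. That point is thus present with some probability $\pi\le3J/m$, and it is uniform in the arc when present.

A Poisson set of intensity $jux$ meets the arc with probability at least $1-e^{-(1+\varepsilon)\pi}$, which is at least $\pi$ for large $m$. The union can therefore be coupled as a subset of this Poisson set. In particular,

$$
\Pr(\text{a given transversal of size }j\text{ is fast}\mid u)\le\nu(ju). \tag{11}
$$

Every single atom can likewise be coupled as a subset of a Poisson set of intensity $ux$. For color 0, use the same argument with the original intervals in place of the arcs, without conditioning on the junctions.

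*Step 2: Merging.* Fix the atoms. Form a hypergraph on the $Jm$ labels of nonzero color, whose edges are all singletons and all nonempty slow transversals.

Choose a uniform transversal $e_J$ of size $J$. Delete its labels in random order to obtain $e_J\supset e_{J-1}\supset\dots\supset e_1$. Stop at the first set $e_\ell$ that is an edge, and define

$$
f(e)=\frac{Jm}{|e|}\Pr(e_\ell=e).
$$

For a label $v$, the sequence $\mathbf 1_{\{v\in e_j\}}/j$ is a martingale as $j$ decreases. Its mean is $1/(Jm)$, so optional stopping gives $\sum_{e\ni v}f(e)=1$. Two distinct labels both lie in $e_J$ with probability at most $m^{-2}$. The edges containing both therefore have weight at most $J/m$.

For large $k$, Kahn's Theorem gives a cover by at most $(1+\varepsilon)Jm\,E(1/\ell)$ edges. Add the $m$ labels of color 0 as singletons, and let $A$ be the resulting number of groups.

We have

$$
\frac1\ell=\frac1J+\sum_{\ell<j\le J}\frac1{j(j-1)},
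$$

and $e_j$ is fast whenever $j>\ell$. Averaging over the atoms and using (11) gives

$$
E(A\mid u)\le3m+(1+O(\varepsilon))\sum_{j=2}^J\frac{\nu(ju)}{uj(j-1)}.
$$

Since $\nu$ is nondecreasing,

$$
\frac{\nu(ju)}{uj(j-1)}
=\frac{\nu(ju)}{uj(j+1)}+\frac{2g(ju)}{j^2-1}
\le\int_{ju}^{(j+1)u}g(v)\frac{dv}v+\frac{2g(ju)}{j^2-1}.
$$

Using (10) and $I\le k$, we obtain

$$
E\,A\le E\int_u^1g(v)\frac{dv}v+O(\varepsilon k). \tag{12}
$$

*Step 3: Subdividing.* Every group with at least two labels is slow. It remains to cover the singleton groups by slow sets.

Enlarge each of the $(J+1)m$ atoms to a Poisson set of intensity $ux$. Split this set into three children by assigning its points independently and uniformly, and repeat down to depth $k$. Given $u$, the three children of a node are independent Poisson sets. A node at depth $a$ is fast with probability $q_a=\nu(3^{-a}u)\le2\varepsilon\le1/2$.

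Process each tree from its root as follows.

- Keep a node if it is slow or has depth $k$.
- Otherwise, if two of its children have a slow union, keep that union and process the third child.
- Otherwise, process all three children.

Call a node *bad* if all three unions of two children are fast. Let $B$ be the number of fast nodes plus the number of bad nodes, counted over all the trees at depths less than $k$. Replacing each singleton group by the sets kept from its tree gives at most $A+B$ sets in total. These sets cover all the atoms.

A node at depth $a<k$ is fast with three slow children with probability

$$
D_a=q_a-1+(1-q_{a+1})^3\le q_a-3q_{a+1}+3q_{a+1}^2.
$$

A bad node has either two fast children, or two slow children with a fast union. For a specified pair of children, the latter event has probability at most $2D_a$, because the third child is independently slow with probability at least $1/2$. Hence a node at depth $a$ is bad with probability at most

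$$
3q_{a+1}^2+6D_a\le6(q_a-3q_{a+1})+21q_{a+1}^2.
$$

Put $g_a=g(3^{-a}u)=3^aq_a/u$. Summing over the nodes and telescoping gives

$$
\begin{aligned}
E(B\mid u)&\le(J+1)mu\sum_{a=0}^{k-1}\bigl(g_a+6(g_a-g_{a+1})+7q_{a+1}g_{a+1}\bigr)\\
&\le(1+O(\varepsilon))\Bigl(7g_0+\sum_{a=1}^kg_a\Bigr).
\end{aligned}
$$

By (10),

$$
E\,B\le E\int_\delta^ug(v)\frac{dv}v+O(\varepsilon k). \tag{13}
$$

Adding (12) and (13) gives $E(A+B)\le I+O(\varepsilon k)$. This is at most $k$ once $b$ is large in terms of $\eta$. Choose an outcome with $A+B\le k$. Then $B<k$, so the procedure reaches no node of depth $k$, since that would require $k$ fast ancestors. All the kept sets are therefore slow. ■

**Theorem 4.** *For every $k\ge1$, $\Phi(k,\infty,\infty)\le k$. Moreover, $\Phi(k,\infty,\infty)/k\to1$ as $k\to\infty$.* ▲

*Proof:* Replace a schedule with rates $r_i$ by timers with rates $kr_i$. If $|S|\le k$, some $i\in S$ has $kr_i\ge r_S$, so

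$$
\prod_{i\in S}(1-kr_it)_+\le(1-r_St)_+.
$$

By Lemma 1, no resolution cost increases. This proves the upper bound.

For the lower bound, fix $\eta$ and take $k,\delta,x_0$ from Lemma 3. Put $x_1=\max(x_0,1/\delta)$. Choose $Z>x_1$ and an integer $Q\ge Z/\eta$. For a finite set $\sigma$ on the circle, let $[\sigma]$ be the set obtained by rounding its points up to multiples of $1/Q$. Let $\Pi_y$ be a Poisson set of intensity $y$. For each subset $\tau$ of the $Q$ grid points, define

$$
w(\tau)=\int_1^Z\Pr([\Pi_y]=\tau)\frac{dy}{y^2}.
$$

For a large $N$, create $\lceil Nw(\tau)\rceil$ processes that tick at the times $\tau+\mathbb Z$. Since $E|[\Pi_y]|\le y$, this schedule has total rate

$$
\rho\le N\ln Z+Q2^Q. \tag{14}
$$

Let $\mathcal F$ consist of all sets of at most $k$ processes that have some tick.

Suppose that $r$ meets the deadlines, and fix $x\in[x_1,Z]$. Call $\sigma$ slow if $[\sigma]$ is contained in the tick set of some process $i$ with $r_i<x/(1+\eta)$. Subsets of slow sets are slow.

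No collection of at most $k$ slow sets has a nonempty union with all gaps at most $1/x$. Otherwise the corresponding processes would form a set $S\in\mathcal F$ with

$$
d_S\le\frac1x+\frac1Q\le\frac{1+\eta}x,
$$

and this deadline would be missed. Since $[\delta x,x]\subseteq[1,Z]$, Lemma 3 gives

$$
\sum_{\tau\text{ fast}}w(\tau)=\int_1^Z\frac{\mu(y)}{y^2}\,dy\ge\frac{(1-\eta)k}x.
$$

Every process whose tick set is fast has $r_i\ge x/(1+\eta)$. So at least $N(1-\eta)k/x$ processes have rate at least $x/(1+\eta)$. Integrating over $x\in[x_1,Z]$ yields

$$
\sum_ir_i\ge\frac{1-\eta}{1+\eta}\,Nk\ln\frac Z{x_1}. \tag{15}
$$

Compare (14) and (15), letting first $N\to\infty$ and then $Z\to\infty$. There are $K$-hard patterns for every $K<k(1-\eta)/(1+\eta)$. By Lemma 2, $\Phi(k,\infty,\infty)\ge k(1-\eta)/(1+\eta)$ for all large $k$. Since $\eta$ was arbitrary, the theorem follows. ■

Each of the sharp examples above lets the other two parameters grow. Our last theorem shows that restricting all three at once improves on the smallest bound by at most a constant factor.

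**Theorem 5.** *There is an absolute constant $c>0$ such that, for all integers $k,n\ge1$ and all real $p\ge1$,*

$$
c\min\{k,p,H_n\}\le\Phi(k,p,n)\le\min\{k,\gamma_p,H_n\}.
$$

*Hence $\Phi(k,p,n)=\Theta(\min\{k,p,H_n\})$.* ▲

*Proof:* The upper bound combines Theorems 2, 3 and 4. Stirling's formula gives $\gamma_p=O(p)$.

For the lower bound, fix an integer $q\ge1$. For each $0\le a<2q$ and each residue class of the integers modulo $2^a$, create a process that ticks on that class. There are $4^q-1$ processes, and $\rho=2q$.

To *split* a class modulo $2^a$ is to replace it by its two subclasses modulo $2^{a+1}$. Let $\mathcal F$ consist of the sets obtained from one class modulo $2^a$, with $a<q$, by at most $q-1$ splits. Such a set has at most $q$ members, and its deadline is $2^a$. There are fewer than $2^q$ starting classes, and at most $4^q$ full binary trees with at most $q$ leaves. So $|\mathcal F|\le8^q$.

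Suppose that $r$ meets the deadlines, and start from any class modulo $2^a$ with $a<q$. The current set always has a member of rate at least $2^{-a}$. Record that member and split it, until $q$ members have been recorded. The recorded processes are distinct, and their classes all lie within the starting class. Thus at least $q2^a$ processes have rate at least $2^{-a}$, and

$$
\sum_ir_i=\int_0^\infty\#\{i:r_i\ge y\}\,dy\ge\sum_{a=0}^{q-1}2^{-a-1}q2^a=\frac{q^2}2.
$$

The pattern is therefore $(q/4)$-hard. Condition (7) holds with $\theta=2$, set size $q$ and exponent $5q$. Lemma 2 gives $\Phi(q,5q,4^q)\ge q/32$.

Now take $q=\lfloor\min\{k,\,p/5,\,\log_4n\}\rfloor$. Whether or not $q=0$, we have $\Phi(k,p,n)\ge\max(1,q/32)\ge(q+1)/33$. Since $\min\{k,p,H_n\}\le5(q+1)$, the lower bound holds with $c=1/165$. ■

Table 2 lists some exact values from Theorems 2 and 3.

| Only restriction | Price | Only restriction | Price |
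|---|---|---|---|
| 2 processes | $3/2$ | degree at most 1 | $2^{1/2}\approx1.414$ |
| 100 processes | $H_{100}\approx5.187$ | degree at most 2 | $6^{1/3}\approx1.817$ |
| 1000 processes | $H_{1000}\approx7.485$ | degree at most 3 | $24^{1/4}\approx2.213$ |

*Table 2: Price of Uncoordinated Scheduling*

## 5 Conclusion

We have measured what a common clock is worth in deadlock detection scheduling when each deadlock is visible only to certain processes. Coordination can save a large factor only if the system has many processes, some deadlocks have many possible detectors, and some resolution costs rise steeply with persistence time. If any one of these parameters is bounded, well-chosen independent timers are within a constant factor of every coordinated schedule. With the message costs of Ling, Chen and Chiang and concave deadlock growth, they cost at most 82% more.

These are worst-case results, and the lower bounds use specially constructed families of types. The model assumes that all detections cost the same, and that the set of possible detectors stays fixed while a deadlock grows. It does not cover timeouts that start when a process blocks.

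Two quantitative questions remain open. The first is the exact value of $\Phi(k,\infty,\infty)$ for fixed $k$. For cycles of length two, Theorems 2 and 4 place it between $3/2$ and $2$. The second is the counterpart of $H_n$ when the cost of a detection depends on its initiator.
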